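\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\ICG}{\mathrm{IC_G}}
\newcommand{\ICR}{\mathrm{IC_R}}
\newcommand{\AG}{\mathrm{A_G}}
\newcommand{\AR}{\mathrm{A_R}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\Topt}{\mathcal T_d^{\mathrm{opt}}}
\newcommand{\bx}{\mathbf x}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\dist}{\operatorname{dist}}

\title{Adaptivity Without Discontinuity:\\
Sharp Limits for ReLU Agents on Convex Task Families}
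\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how much a learner can gain from adaptive queries on a convex task family when the queries are computed by ReLU networks of arbitrary size. For estimating a linear functional it gains nothing: fixed queries and an affine predictor are optimal, although unrestricted adaptivity can reduce the error exponentially. For linear problems with values in a normed space $Y$, the largest gain from $N$ queries equals, up to absolute constants, the $1$-summing norm of the identity of $Y$ computed with $N$ vectors. This is $\sqrt N$ for $L^2$ and $N$ for the uniform norm. For finding an $\varepsilon$-second-order stationary point of a smooth function on $\R^d$, unrestricted agents need $\mathcal O(\varepsilon^{-3/2})$ queries. ReLU agents need $\Theta(\varepsilon^{-3d/2})$ in every fixed dimension, as many as grid search, and a number exponential in $\varepsilon^{-3/2}$ in high dimension. The lower bounds use only the continuity of the query maps. They come from a fixed-point argument which lets the adversary choose the task as if the agent's queries were known in advance.
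\end{abstract}

\section{Introduction}

A learning system can obtain information about a task from a prompt fixed in advance, or it can choose each query after seeing the earlier answers. Kratsios, Neuman and Petersen~\cite{KNP} call these two modes \emph{in-context} and \emph{agentic} learning, and ask how their comparison changes when the learner has to be built from ReLU networks. This leads to four regimes:
\begin{align*}
&\ICG\ \text{(general in-context)}, & &\ICR\ \text{(ReLU in-context)},\\
&\AG\ \text{(general agentic)}, & &\AR\ \text{(ReLU agentic)}.
\end{align*}
They show by example that realizability can preserve, create or remove an advantage of adaptivity. The last two examples are built around a function that networks with $m$ weights cannot approximate. They change with $m$ and say nothing about larger networks. We address the question this leaves open: \emph{on the task families that occur in analysis and optimization, what is adaptivity worth to a neural agent of any size?}

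We consider \emph{convex} task families. These include all balls of smooth functions and the classes of monotone or convex functions. The table summarizes the results; the \emph{gain} is the ratio of the optimal in-context error to the optimal agentic error with $N$ queries.

\begin{center}
\begin{tabular}{lcc}
\hline
\textbf{Quantity} & \textbf{General agents} & \textbf{ReLU agents of any size}\\
\hline
largest gain, linear functionals & at least $2^N/(8N)$ & exactly $1$\\
largest gain, linear maps into $L^2[0,1]$ & at least $2^N/(8N)$ & $\Theta(\sqrt N)$\\
largest gain, linear maps into $C[0,1]$ & at least $2^N/(8N)$ & $\Theta(N)$\\
queries for local minimization, $d$ fixed & $\mathcal O(\varepsilon^{-3/2})$ & $\Theta(\varepsilon^{-3d/2})$\\
queries for local minimization, $d\ge\varepsilon^{-3/2}$ & $\mathcal O(\varepsilon^{-3/2})$ & $e^{\Omega(\varepsilon^{-3/2})}$ and $d^{\mathcal O(\varepsilon^{-3/2})}$\\
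\hline
\end{tabular}
\end{center}

There are three main theorems.
\begin{itemize}
\item \emph{The geometry of the output space decides how much advantage survives.} For every normed space $Y$, we determine the largest gain of ReLU agents on linear problems with values in $Y$, up to absolute constants; see Section~\ref{s:linear}.
\item \emph{No advantage survives for scalar outputs.} Bakhvalov's classical theorem says that adaptivity is useless for linear functionals on convex \emph{symmetric} families. For ReLU agents the symmetry assumption can be deleted; see Section~\ref{s:scalar}.
\item \emph{ReLU agents cannot escape saddle points efficiently.} On the unit ball of $C^{2,1}(\R^d)$, realizability turns a problem with dimension-free complexity into one on which grid search is optimal, up to a factor depending only on $d$; see Section~\ref{s:opt}.
\end{itemize}

One mechanism lies behind all three. Against fixed queries, an adversary can look at the queries and then select a hard task. An agent normally defeats this, since changing the task changes the queries. If the queries depend continuously on the task and hard tasks can be mixed, however, Brouwer's theorem produces a task that is hard for the very queries it provokes. To avoid this, a deterministic agent must make discontinuous decisions. Section~\ref{s:hard} bounds how many it needs.

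\section{Related work}

\paragraph{The adaption problem.}
On convex symmetric families, adaptivity does not help for linear functionals~\cite{Bakhvalov} and gains at most a factor $2$ for linear operators~\cite{GalMicchelli,TWW}. The proof freezes the queries made on the zero function. Without symmetry, adaptivity can help, for instance in the recovery of monotone functions~\cite{Korneichuk}; see~\cite{Novak93,Novak95} for quadrature and recovery on convex classes and~\cite{Novak96} for a survey. Sukharev~\cite{Sukharev} proved that affine predictors are optimal for linear functionals on convex families once the queries are fixed.

The strongest general bound is due to Krieg, Novak and Ullrich~\cite{KNU2}. If \emph{all} linear functionals may be queried, then $2N-1$ fixed queries match $N$ adaptive ones up to a factor $27N$, or $\frac{27}{2}\sqrt N$ for Hilbert targets. Their theorem also covers discontinuous and randomized agents, but it needs the unrestricted choice of functionals. For function values, their earlier paper~\cite{KNU1} treats uniform approximation and singles out general linear problems as an open question. Our Theorem~\ref{thm:linear} settles the deterministic case for continuous agents, with factors $2N$ and $2\sqrt N$, without oversampling, and with the sharp order for every target space. Theorem~\ref{thm:scalar} shows that no polynomial bound holds without continuity.

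\paragraph{Continuity as a computational constraint.}
Topological lower bounds for continuous approximation schemes are classical~\cite{DHM}, and the number of branchings of an algorithm was studied in~\cite{Smale,NW}. The papers~\cite{KNU3,Ullrich} consider continuous nonlinear measurements selected by arbitrary rules. Our setting is the reverse: the measurements are point evaluations, and the selection rule is continuous. Proposition~\ref{prop:fixed} adapts the argument of Browder's fixed-point theorem~\cite{Browder}. We run it in the space of responses, which bounds the number of tasks that have to be mixed.

\paragraph{Escaping saddle points.}
Cubic regularization finds an $\varepsilon$-second-order stationary point with $\mathcal O(\varepsilon^{-3/2})$ queries~\cite{NesterovPolyak}, which is optimal in high dimension~\cite{CDHS}. Gradient descent can take exponential time~\cite{Du}, and random perturbations repair this~\cite{Jin}. Deterministic methods that see the Hessian only through matrix--vector products need $\Omega(d)$ queries; see, e.g.,~\cite{DJSB}. The closest precedent for our argument is due to Drori and Shamir~\cite{DroriShamir}, who show in one dimension that a single output depending continuously on the observed gradients cannot be guaranteed to be nearly stationary. That obstruction disappears when the method may return its best iterate. Our bounds allow an arbitrary output rule and full Hessians, and apply to every continuous query rule.

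\section{Setup}\label{sec:setup}

Throughout, $\X\subseteq\R^d$, and $\T$ is a nonempty, convex, uniformly bounded family of continuous maps $\X\to\R^k$. Answers lie in a real normed space $Y\neq\{0\}$, and a loss function assigns a number to each task and answer. We write $|\cdot|$ for the Euclidean norm and use operator norms for matrices and higher derivatives. The letters $c,C$ denote positive absolute constants whose values may change. We follow the learning model of~\cite{KNP}.

\begin{definition}[Learners]
An \emph{agent} $\Psi$ with query budget $N$ consists of a point $x_1\in\X$, query maps $q_n:(\X\times\R^k)^{n-1}\to\X$ for $2\le n\le N$, and a predictor $(\X\times\R^k)^N\to Y$. On a task $f$ it queries
\[
x_n=q_n\bigl((x_i,f(x_i))_{i<n}\bigr),\qquad n=2,\dots,N,
\]
and applies the predictor to the \emph{context} $(x_i,f(x_i))_{i\le N}$. We call $\bx(f)=(x_1,\dots,x_N)\in\X^N$ its \emph{design} on $f$. Its \emph{error} is the supremum of its loss over $\T$. The agent is
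\begin{itemize}
\item \emph{in-context} if its query maps are constant;
\item \emph{continuous} if its query maps are continuous, the predictor being arbitrary;
\item \emph{realizable} if its query maps and predictor are ReLU networks, where the last affine layer of the predictor takes values in $Y$.
\end{itemize}
\end{definition}

For a regime $\mathsf R\in\{\ICG,\ICR,\AG,\AR\}$, let $e_N(\mathsf R)$ be the infimum of the errors of its learners with budget $N$. No weight budget is imposed. Realizable agents are continuous, and so are agents whose queries are the real-valued outputs of softmax transformers. We often use the following fact, which holds by induction on $n$: if $g$ agrees with $f$ at the points of $\bx(f)$, then $f$ and $g$ generate the same context and receive the same answer.

\begin{definition}[Linear problems]
A \emph{linear problem} consists of a compact set $\X$, a compact convex family $\T\subseteq C(\X)$, and a bounded linear map $S:C(\X)\to Y$. The loss of an answer $z$ on a task $f$ is $\|Sf-z\|$.
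\end{definition}

\begin{remark}
Uniform approximation is the case $Y=C(\X)$, $S=\mathrm{id}$. In~\cite{KNP} the predictor is a network whose input also contains the evaluation point. By Lemma~\ref{lem:predictor} and universal approximation, that convention gives the same values of $e_N(\ICR)$ and $e_N(\AR)$.
\end{remark}

\begin{definition}[Local minimization]
Let $\Topt$ consist of all $f\in C^2(\R^d)$ such that $|f|\le1$, $\|\nabla^2f\|\le1$, and $\nabla^2f$ is $1$-Lipschitz. A query at $x\in\R^d$ returns $(f(x),\nabla f(x),\nabla^2f(x))$. The loss of an answer $z\in\R^d$ is
\[
\crit_f(z)=\max\Bigl\{|\nabla f(z)|,\ \bigl(-\lambda_{\min}(\nabla^2f(z))\bigr)_+^2\Bigr\}.
\]
\end{definition}

Thus $\crit_f(z)\le\varepsilon$ is the usual condition $|\nabla f(z)|\le\varepsilon$ and $\nabla^2f(z)\succeq-\sqrt\varepsilon I$. Since $f(x-\nabla f(x))\le f(x)-|\nabla f(x)|^2/2$, we have $|\nabla f|\le2$. Hence the maps $(f,\nabla f,\nabla^2f)$ form a convex, uniformly bounded family, as required.

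\begin{remark}\label{rem:output}
For local minimization we leave the predictor unrestricted in all four regimes, so that a learner may, for example, return its best query. Realizability then constrains only the query maps. This makes the lower bounds stronger.
\end{remark}

\begin{remark}
As in~\cite{KNP}, learners are deterministic, responses are exact, and errors are worst-case. We do not claim that hard tasks are frequent, and we do not optimize network sizes in the upper bounds.
\end{remark}

\section{Main Results}

\subsection{Self-consistent tasks}

In the following proposition, $g_\alpha$ should be thought of as a task that is hard for all designs in $U_\alpha$.

\begin{proposition}[Self-consistent tasks]\label{prop:fixed}
Let $\Psi$ be a continuous agent with budget $N$, and put $r=k(N-1)+1$. Let $(U_\alpha)$ be an open cover of $\X^N$, and let $g_\alpha\in\T$ for every $\alpha$. Then there are indices $\alpha_1,\dots,\alpha_r$ and a convex combination $f=\sum_{j=1}^rt_jg_{\alpha_j}$ such that
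\[
\bx(f)\in U_{\alpha_1}\cap\dots\cap U_{\alpha_r}.
\]
\end{proposition}

\begin{proof}
The case $N=1$ is trivial. For $N\ge2$, let $y(f)\in\R^{k(N-1)}$ list the first $N-1$ responses on $f$, and let $Q$ be a compact cube containing $y(\T)$. Feeding an arbitrary list $y\in Q$ to the query maps produces a design $\xi(y)$. The map $\xi:Q\to\X^N$ is continuous, and $\xi(y(f))=\bx(f)$.

By the Lebesgue number lemma, $Q$ has a finite triangulation such that, for every vertex $v$, all closed simplices containing $v$ lie in a single set $\xi^{-1}(U_{\alpha(v)})$. Define $G:Q\to\T$ by $G(v)=g_{\alpha(v)}$ at the vertices and by affine interpolation on each simplex. Since $(y,x)\mapsto G(y)(x)$ and the query maps are continuous, $y\mapsto y(G(y))$ is a continuous self-map of $Q$. By Brouwer's theorem it has a fixed point $y^*$.

Let $v_1,\dots,v_r$ be the vertices of a full-dimensional simplex containing $y^*$. Then $f=G(y^*)$ is a convex combination of the tasks $g_{\alpha(v_j)}$, and $\bx(f)=\xi(y^*)$ lies in every $U_{\alpha(v_j)}$.
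\end{proof}

\subsection{How much advantage survives realizability}\label{s:linear}

For a normed space $Y$, put
\[
\pi_N(Y)=\sup\Bigl\{\sum_{j=1}^N\|y_j\|:\ y_1,\dots,y_N\in Y,\ \max_{\sigma\in\{\pm1\}^N}\Bigl\|\sum_{j=1}^N\sigma_jy_j\Bigr\|\le1\Bigr\}.
\]
This is the $1$-summing norm of the identity of $Y$ computed with $N$ vectors~\cite{TJ}. Always $1\le\pi_N(Y)\le N$, and
\[
\pi_N(\R)=1,\qquad \pi_N(L^p[0,1])=N^{1-1/p}\quad(2\le p<\infty),\qquad \pi_N(C[0,1])=N.
\]
For $L^p$, the upper bound follows by averaging the $p$th power of the norm over the signs. The lower bounds follow by taking disjointly supported functions.

\begin{theorem}\label{thm:linear}
For every normed space $Y$ and every $N\in\mathbb N$, the following hold.
\begin{enumerate}
\item[\rm(i)] If a continuous agent with budget $N$ has error $e$ on a linear problem with values in $Y$, then
\[
e_N(\ICR)=e_N(\ICG)\le2\pi_N(Y)\,e.
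\]
The factor $2$ can be omitted if $Y=\R$ or $Y=C(\X)$.
\item[\rm(ii)] There is a linear problem with values in $Y$, on a family of monotone functions on $[0,1]$, for which $e_N(\ICG)\ge1/2$ and $e_N(\AR)\le60/\pi_N(Y)$.
\end{enumerate}
Consequently, the largest gain of ReLU agents over in-context learners on linear problems with values in $Y$ lies between $\pi_N(Y)/120$ and $2\pi_N(Y)$.
\end{theorem}

For uniform approximation, part~(i) reads $e_N(\ICR)\le N\,e_N(\AR)$. The family in part~(ii) shows that the order $N$ is sharp in this case too.

For part~(i), each design has a pair of tasks that it cannot distinguish and whose correct answers are far apart. Proposition~\ref{prop:fixed} gives a mixture of $N$ such pairs on which the agent distinguishes none of them. Within this mixture, the member of each pair can be chosen independently. The agent therefore cannot separate $2^N$ tasks whose answers differ by signed sums of $N$ vectors. The proof is given in Appendix~\ref{appx:linear}.

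\subsection{No advantage survives for linear functionals}\label{s:scalar}

The case $Y=\R$ covers integration and the estimation of any single coefficient of the task.

\begin{theorem}\label{thm:scalar}
The following hold for linear problems with $Y=\R$.
\begin{enumerate}
\item[\rm(i)] For every such problem and every $N$,
\[
e_N(\AR)=e_N(\ICR)=e_N(\ICG).
\]
No continuous agent has smaller error, and in-context learners with affine predictors approach this value.
\item[\rm(ii)] For every $N\ge4$ there is such a problem with
\[
e_N(\AG)\le2^{1-N}\qquad\text{and}\qquad e_n(\AR)\ge\frac1{4n}\quad\text{for all }1\le n\le2^{N-2}.
\]
\end{enumerate}
Consequently, realizability removes every advantage of adaptivity on these problems, even an exponential one.
\end{theorem}

An affine predictor has at most $N+1$ weights. Hence $\ICR$ and $\AR$ also have the same minimal error under every common weight budget $m\ge\max\{N+1,d\}$.

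The problem in part~(ii) is to estimate the amplitude of a known periodic signal under an unknown monotone drift. A general agent bisects to a period on which the drift is almost constant. By part~(i), no network can imitate this bisection. The proof is given in Appendix~\ref{appx:scalar}.

\subsection{Realizability reduces local minimization to grid search}\label{s:opt}

We now turn to the family $\Topt$, with the convention of Remark~\ref{rem:output}. Part~(i) below is the bound of Nesterov and Polyak~\cite{NesterovPolyak}, included for comparison.

\begin{theorem}\label{thm:opt}
There are absolute constants $c,C>0$ such that the following hold for all $d\in\mathbb N$ and $0<\varepsilon\le1$.
\begin{enumerate}
\item[\rm(i)] A general agent achieves error $\varepsilon$ with at most $C\varepsilon^{-3/2}$ queries.
\item[\rm(ii)] An in-context learner achieves error $\varepsilon$ with at most $(C\varepsilon^{-3/2})^d$ queries. A realizable agent does so with at most $(2d+1)^{C\varepsilon^{-3/2}}$ queries.
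\item[\rm(iii)] Every continuous agent with error at most $\varepsilon$ has budget $N\ge(c\,d^{-4}\varepsilon^{-3/2})^d$.
\item[\rm(iv)] Every continuous agent with error at most $\varepsilon$ has budget $N\ge\frac12\exp\bigl(c\min\{d,\varepsilon^{-3/2}\}\bigr)$.
\end{enumerate}
Consequently, in every fixed dimension, ReLU agents and in-context learners both need $\Theta(\varepsilon^{-3d/2})$ queries. For $d\ge\varepsilon^{-3/2}$, ReLU agents need a number of queries exponential in $\varepsilon^{-3/2}$, and this exponent is sharp up to a factor $\mathcal O(\log(2d))$.
\end{theorem}

At a saddle point an algorithm has to choose between opposite directions of descent. A continuous agent cannot always choose, but it can follow both, and doing so at every step gives the exponential bound in part~(ii). The lower bounds show that these branches cannot be pruned or merged efficiently.

For part~(iii) we place conical wells away from a given design and take their soft minimum. Outside the wells this function either slopes or has a ridge, and the property is preserved when such functions are mixed inside the logarithm. For part~(iv) we show that any $N\le e^{d/32}/2$ points admit a task whose Hessian has average eigenvalue at most $-c(\log 2N)^{-1/3}$ at each of them. This condition is linear in the task, so ordinary mixtures preserve it. The proof is given in Appendix~\ref{appx:opt}.

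\subsection{The number of hard decisions}\label{s:hard}

Practical agents combine networks with discrete operations such as comparisons or the selection of a token. We say that an agent \emph{uses at most $b$ hard decisions} if there are $2^b$ continuous agents such that, on every task, it generates the same context as one of them. This includes any agent that computes $b$ arbitrary bits of its context during a run and passes them to continuous query maps.

\begin{corollary}\label{cor:hard}
Consider an agent with budget $N$ that uses at most $b$ hard decisions. On a linear problem with $Y=\R$, its error is at least $e_{2^bN}(\ICG)$. If it has error at most $\varepsilon\le1$ on $\Topt$, then
\[
b+\log_2(2N)\ge c\min\{d,\varepsilon^{-3/2}\}.
\]
\end{corollary}

\begin{proof}
Run the $2^b$ continuous agents one after another. This is a continuous agent with budget $2^bN$. Its context contains every query and response of the original agent, so its predictor can replay that agent and return the same answer. Apply Theorems~\ref{thm:scalar}(i) and~\ref{thm:opt}(iv).
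\end{proof}

For $d\ge\varepsilon^{-3/2}$, an agent with a budget polynomial in $1/\varepsilon$ therefore needs $\Omega(\varepsilon^{-3/2})$ hard decisions. The agent constructed for Theorem~\ref{thm:opt}(i) selects one of $2d+1$ fixed networks at each step, so $\mathcal O(\varepsilon^{-3/2}\log(2d))$ hard decisions suffice.

\appendix

\section{ReLU predictors for linear problems}

We use the universal approximation theorem in the following form: every continuous function on a compact subset of $\R^n$ is a uniform limit of ReLU networks~\cite{Pinkus}. The next lemma is a standard partition-of-unity argument; compare~\cite[Lemma~9]{KNU3}.

\begin{lemma}\label{lem:predictor}
Suppose that a continuous agent has error $e$ on a linear problem, and let $\eta>0$. Then its predictor can be replaced by a ReLU network so that the error is at most $e+2\eta$. In particular, $e_N(\ICR)=e_N(\ICG)$.
\end{lemma}

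\begin{proof}
The vector $y(f)\in\R^N$ of all responses is continuous in $f$ and determines the context. For $z$ in the compact set $K=y(\T)$, let $\Phi(z)$ be the corresponding answer. The set
\[
B_z=\{f\in\T:\|Sf-\Phi(z)\|\ge e+\eta\}
\]
is compact, and $z\notin y(B_z)$. Hence the sets $V_z=K\setminus y(B_z)$ form an open cover of $K$. Take a finite subcover $(V_{z_i})$ and a subordinate partition of unity $(\varphi_i)$. If $\varphi_i(y(f))>0$, then $f\notin B_{z_i}$. Thus the predictor $\sum_i\varphi_i(y)\Phi(z_i)$ has error at most $e+\eta$. Approximating the finitely many $\varphi_i$ sufficiently well by ReLU networks adds at most $\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{appx:linear}

\noindent\emph{Proof of (i).}
For a design $\xi\in\X^N$, put
\[
D(\xi)=\max\{\|S(h-h')\|:\ h,h'\in\T,\ h=h'\text{ on }\xi\},\qquad D=\inf_\xi D(\xi).
\]
Returning $Sh$ for any task $h$ consistent with the context shows that $e_N(\ICG)\le D$. If $Y=\R$ or $Y=C(\X)$, we may instead return the average of the pointwise maximum and minimum of the consistent answers. These answers form a compact set, so this average belongs to $Y$, and we obtain $e_N(\ICG)\le D/2$. By Lemma~\ref{lem:predictor}, it remains to prove
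\begin{equation}\label{eq:diam}
D\le2\pi_N(Y)\,e.
\end{equation}

For each $\xi$, choose a pair $(h_\xi,h'_\xi)$ attaining $D(\xi)$. Given $\eta>0$, set
\[
g_\xi=\tfrac12(h_\xi+h'_\xi),\qquad U_\xi=\Bigl\{\zeta\in\X^N:\max_i|h_\xi(\zeta_i)-h'_\xi(\zeta_i)|<\eta\Bigr\}.
\]
Each $U_\xi$ is open and contains $\xi$. Proposition~\ref{prop:fixed} with $k=1$ gives $N$ pairs $(h_j,h'_j)$ in $\T$ and convex weights $t_j$ with the following properties: $\|S(h_j-h'_j)\|\ge D$, and $|h_j-h'_j|<\eta$ on $\bx(f)$, where
\[
f=\sum_{j=1}^Nt_j\,\frac{h_j+h'_j}2.
\]
Let $\eta\to0$. By compactness, the pairs and weights converge along a subsequence. The map $f\mapsto\bx(f)$ is continuous on $\T$. In the limit we therefore have $\|S(h_j-h'_j)\|\ge D$ and $h_j=h'_j$ on $\bx(f)$ for every $j$.

For $\sigma\in\{\pm1\}^N$, the function
\[
f_\sigma=f+\frac12\sum_{j=1}^N\sigma_jt_j(h_j-h'_j)
\]
is a convex combination of one member of each pair, so it belongs to $\T$. It agrees with $f$ on $\bx(f)$. Hence $f_\sigma$ and $f_{-\sigma}$ receive the same answer, and
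\[
\Bigl\|\sum_{j=1}^N\sigma_jt_jS(h_j-h'_j)\Bigr\|=\|Sf_\sigma-Sf_{-\sigma}\|\le2e.
\]
By the definition of $\pi_N(Y)$, we conclude that $D\le\sum_jt_j\|S(h_j-h'_j)\|\le2\pi_N(Y)e$.

\medskip
\noindent\emph{Proof of (ii).}
Put $n=\lfloor N/2\rfloor+1$ and $M=2n$, so that $N<M\le N+2$. Choose $y_1,\dots,y_N\in Y$ whose signed sums all have norm at most $1$ and for which $P=\sum_j\|y_j\|\ge\frac9{10}\pi_N(Y)$. For each nonzero $y_j$, list the vector $y_j/\|y_j\|$ exactly $\lfloor2M\|y_j\|/P\rfloor$ times. The list has at least $2M-N\ge M$ entries; let $u_1,\dots,u_M$ be the first $M$. If all $|a_i|\le1$, then $\sum_ia_iu_i=\sum_j\theta_jy_j$ with $|\theta_j|\le2M/P$. By convexity,
\begin{equation}\label{eq:signed}
\Bigl\|\sum_{i=1}^Ma_iu_i\Bigr\|\le\frac{2M}P\max_i|a_i|\qquad\text{for all }a\in\R^M.
\end{equation}
Let $\T$ consist of the nondecreasing functions $[0,1]\to[0,1]$ that are affine on each closed interval between consecutive multiples of $1/(2M)$. Define
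\[
Sf=\sum_{i=1}^M\Bigl[f\Bigl(\frac{2i-1}{2M}\Bigr)-f\Bigl(\frac{i-1}M\Bigr)\Bigr]u_i.
\]

Any $N$ fixed queries miss some open interval $(\frac{i-1}M,\frac iM)$. Consider the task that rises from $0$ to $1$ on the first half of this interval and the task that does so on the second half. They agree outside the interval, and their images under $S$ are $u_i$ and $0$. Thus $e_N(\ICG)\ge1/2$.

If $N<16$, the zero predictor has error at most $1\le60/\pi_N(Y)$. Assume $N\ge16$, and put $r=\lfloor(N-n-1)/3\rfloor$. Then $r\ge(N-8)/6\ge N/12$ and $M\le9N/8$. The agent first reads $c_i=f(i/n)$ for $0\le i\le n$. With $\chi(t)=\ReLU(t)-\ReLU(t-1)$, it then computes
\[
I_j=\sum_{i=1}^{n-1}\chi(j-rc_i)\in[0,n-1],\qquad j=1,\dots,r,
\]
and queries $(I_j+l/4)/n$ for $l=1,2,3$. These are $n+1+3r\le N$ queries, all computed by ReLU networks.

Suppose that $c_i-c_{i-1}\ge2/r$. Then some $j\in\{1,\dots,r\}$ satisfies $rc_{i-1}\le j-1$ and $j\le rc_i$. By monotonicity $I_j=i-1$, so the agent reads all breakpoints of $f$ in the block $[\frac{i-1}n,\frac in]$ and knows $f$ on that block. On every other block, $f$ increases by less than $2/r$. If $f$ and $f'$ generate the same context, each coefficient of $Sf-Sf'$ therefore has modulus at most $2/r$. By~\eqref{eq:signed},
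\[
\|Sf-Sf'\|\le\frac{4M}{rP}\le\frac{54}P\le\frac{60}{\pi_N(Y)}.
\]
Returning any consistent answer and applying Lemma~\ref{lem:predictor} proves~(ii).

For $S=\mathrm{id}$ on the same family and $N\ge16$, the same two arguments give $e_N(\ICG)\ge1/2$ and $e_N(\AR)\le2/r\le24/N$. \qed

\section{Proof of Theorem~\ref{thm:scalar}}\label{appx:scalar}

\noindent\emph{Proof of (i).}
Since $\pi_N(\R)=1$, inequality~\eqref{eq:diam} shows that every continuous agent, and in particular every in-context learner, has error at least $D/2$. It remains to approach $D/2$ with affine predictors. This is Sukharev's theorem~\cite{Sukharev}, whose short proof we include.

Fix a design $\xi$ and a number $D'>D(\xi)$. The compact convex set
\[
K=\bigl\{\bigl((h-h')|_\xi,\ S(h-h')\bigr):h,h'\in\T\bigr\}\subseteq\R^N\times\R
\]
does not contain $(0,D')$. Hence there is $(a,b)$ such that $a\cdot u+bs<bD'$ for all $(u,s)\in K$. Since $(0,0)\in K$, we have $b>0$ and may take $b=1$. The values $Sf+a\cdot f|_\xi$, $f\in\T$, then lie in an interval of length $D'$. If $a_0$ is its midpoint, the affine predictor $a_0-a\cdot f|_\xi$ has error at most $D'/2$.

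\medskip
\noindent\emph{Proof of (ii).}
Let $M=2^{N-1}$ and $\varphi(x)=2M\dist(x,\frac1M\mathbb Z)$. Let $\mathcal G$ be the set of nondecreasing $2M$-Lipschitz functions $[0,1]\to[0,1]$, and define
\[
\T=\{g+a\varphi:g\in\mathcal G,\ a\in[0,1]\},\qquad Sf=\frac1M\sum_{i=1}^M\Bigl[f\Bigl(\frac{2i-1}{2M}\Bigr)-f\Bigl(\frac{i-1}M\Bigr)\Bigr].
\]
The family $\T$ is compact and convex, and $S(g+a\varphi)\in[a,a+1/M]$.

On a task $g+a\varphi$, a general agent maintains a dyadic interval $J$ and an interval $[\alpha,\beta]\supseteq g(J)$ with $\beta-\alpha\le|J|$. Both are initially $[0,1]$. While $|J|>1/M$, it queries the midpoint of $J$. Since $\varphi$ vanishes there, the response $y$ is a value of $g$. If $y-\alpha\le\beta-y$, it continues with the left half of $J$ and $[\alpha,y]$; otherwise it continues with the right half and $[y,\beta]$. After $N-1$ queries, $|J|=1/M$. The last query is the midpoint of $J$, where $\varphi=1$. The response minus $\alpha$ lies in $[a,a+1/M]$, and returning it gives $e_N(\AG)\le1/M$.

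Now fix $n\le M/2$ query points. Let $\psi$ be the piecewise affine interpolant of $\varphi/n$ at these points, extended by constants to $[0,1]$. It is $2M$-Lipschitz, takes values in $[0,1/n]$, and has total variation at most $(n-1)/n$. Hence
\[
g_1(x)=\psi(0)+\int_0^x(\psi')_+\qquad\text{and}\qquad g_2(x)=\int_0^x(-\psi')_+
\]
belong to $\mathcal G$, and $g_1-g_2=\psi$. The tasks $g_1$ and $g_2+\varphi/n$ agree at the query points, while their images under $S$ differ by at least $1/n-1/M\ge1/(2n)$. Thus $e_n(\ICG)\ge1/(4n)$, and part~(i) gives the same bound for $e_n(\AR)$. \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{appx:opt}

\subsection{Upper bounds}

\noindent\emph{Proof of (i) and of the agentic bound in (ii).}
Put $\gamma=\sqrt\varepsilon/4$. For a vector $g$ and a symmetric matrix $H$, define by spectral calculus
\[
P=\bigl(-H-\tfrac\gamma2I\bigr)_+,\qquad A=\gamma I+(H+\gamma I)_+,\qquad w=-A^{-1}g.
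\]
The $2d+1$ steps
\[
s_0=\frac{\gamma w}{\max\{|w|,\gamma\}},\qquad s_{\pm j}=\pm\frac{\gamma Pe_j}{\max\{|Pe_j|,\gamma/(2\sqrt d)\}},\quad j=1,\dots,d,
\]
are continuous functions of $(g,H)$; here $e_1,\dots,e_d$ is the standard basis. Let $f\in\Topt$, $g=\nabla f(x)$ and $H=\nabla^2f(x)$. Taylor's theorem gives
\[
f(x+s)\le f(x)+g\cdot s+\tfrac12s\cdot Hs+\tfrac16|s|^3,\qquad|\nabla f(x+s)-g-Hs|\le\tfrac12|s|^2.
\]
There are three cases.
\begin{enumerate}
\item[(a)] Suppose $\lambda_{\min}(H)\le-\gamma$. Then $\|P\|\ge\gamma/2$, so $|Pe_j|\ge\gamma/(2\sqrt d)$ for some $j$. The steps $s_{\pm j}$ have length $\gamma$ and lie in the range of $P$, so they satisfy $s\cdot Hs\le-\gamma^3/2$. One of them has $g\cdot s\le0$ and decreases $f$ by at least $\gamma^3/12$.
\item[(b)] Suppose $\lambda_{\min}(H)>-\gamma$ and $|w|\ge\gamma$. Then $A=H+2\gamma I\succeq\gamma I$, $|s_0|=\gamma$, and $g\cdot s_0\le-s_0\cdot As_0$. Hence $g\cdot s_0+\frac12s_0\cdot Hs_0\le-\gamma^3/2$, and $s_0$ decreases $f$ by at least $\gamma^3/3$.
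\item[(c)] Suppose $\lambda_{\min}(H)>-\gamma$ and $|w|<\gamma$. Then $s_0=w$ and $g+Hs_0=-2\gamma s_0$. Hence $|\nabla f(x+s_0)|\le\frac52\gamma^2$ and $\nabla^2f(x+s_0)\succeq-2\gamma I$.
\end{enumerate}
Replace each step map by a ReLU network that approximates it within $\gamma^3/48$ on the compact set $\{|g|\le2,\ \|H\|\le1\}$. Recall that $f$, $\nabla f$ and $\nabla^2f$ have Lipschitz constants at most $2$, $1$ and $1$. In cases~(a) and~(b) the decrease is therefore still at least $\gamma^3/24$. In case~(c) the new point has loss at most $16\gamma^2=\varepsilon$.

Start at the origin and always take the step prescribed by the case at hand. Since $|f|\le1$, case~(c) occurs within $L=\lfloor48\gamma^{-3}\rfloor+1$ steps. This proves~(i). A realizable agent takes all $2d+1$ steps from every point, down to depth $L$, and returns its best query. It uses at most $(2d+1)^{L+1}$ queries.

\medskip
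\noindent\emph{Proof of the in-context bound in (ii).}
Query a $\gamma$-net of the ball $\{|x|\le8/\varepsilon\}$ with at most $(1+64\varepsilon^{-3/2})^d$ points. Choose any $h\in\Topt$ consistent with the context, and return a global minimizer $z$ of $h(x)+\varepsilon^2|x|^2/32$. Comparison with $x=0$ gives $|z|\le8/\varepsilon$. The optimality conditions then give $|\nabla h(z)|\le\varepsilon/2$ and $\nabla^2h(z)\succeq-(\varepsilon^2/16)I$. The function $f-h$ has a $2$-Lipschitz Hessian, and its gradient and Hessian vanish at a point within distance $\gamma$ of $z$. Hence $|\nabla(f-h)(z)|\le\varepsilon/16$ and $\|\nabla^2(f-h)(z)\|\le\sqrt\varepsilon/2$. It follows that $\crit_f(z)\le\varepsilon$. \qed

\subsection{From queries to answers}

The next lemma handles predictors that return a point which was never queried.

\begin{lemma}\label{lem:bump}
There is an absolute constant $c_0>0$ with the following property. Let $\Psi$ be any agent, let $f\in\frac12\Topt$, and let $0<a\le1$. If $\crit_f\ge\theta$ at all points within distance $a$ of a query of $\Psi$ on $f$, then $\Psi$ has error at least $\min\{\theta,c_0a^2\}$ on $\Topt$.
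\end{lemma}

\begin{proof}
Fix a smooth function $\omega$ on $\R$ with $\omega(0)=1$ and $\omega=0$ on $[1,\infty)$. For a sufficiently small absolute $c_0$, the function $\beta(x)=c_0(x\cdot e_1)\,\omega(|x|^2)$ and its first three derivatives are bounded by $1/2$ in every dimension.

Let $z$ be the answer on $f$. If $z$ is within distance $a$ of a query, the loss is at least $\theta$. Otherwise the two functions $f\pm a^3\beta((\cdot-z)/a)$ belong to $\Topt$ and generate the same context as $f$. Their gradients at $z$ differ by $2c_0a^2e_1$, so one of them has loss at least $c_0a^2$.
\end{proof}

\subsection{The lower bound in fixed dimension}

\noindent\emph{Proof of (iii).}
Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $E(x)=e^{-\langle x\rangle}$. The first three derivatives of $\langle x\rangle$ are bounded by absolute constants. Hence $\|D^jE\|\le K_0E$ for $j=1,2,3$, with $K_0$ absolute. Moreover,
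\begin{equation}\label{eq:well}
\frac{\Delta E(x)}{E(x)}=|\nabla\langle x\rangle|^2-\Delta\langle x\rangle\ge1-\frac1{\langle x\rangle^2}-\frac d{\langle x\rangle}\ge\frac12\qquad\text{for }|x|\ge4d.
\end{equation}
Put $R=8dN^{1/d}$ and consider the convex family
\[
\mathcal F=\bigl\{F\in C^3(\R^d):\ e^{-3R}\le F\le e^{3R},\ \ \|D^jF\|\le K_0F\text{ for }j=1,2,3\bigr\}.
\]

\emph{Step 1: a function for each design.}
Let $\xi\in(\R^d)^N$, and let $\Omega$ be the set of points at distance greater than $4d$ from all $\xi_i$. Since $N(4d)^d<R^d$, every ball of radius $R$ meets $\Omega$. Let $\mathcal A$ be a maximal $R$-separated subset of $\Omega$, and set
\[
F_\xi(x)=\sum_{p\in\mathcal A}E(x-p).
\]
Every $x$ is within distance $2R$ of $\mathcal A$, so $F_\xi\ge e^{-3R}$. A ball of radius $jR$ contains at most $(2j+1)^d$ points of $\mathcal A$. As $R\ge8d$, this gives
\[
F_\xi\le\sum_{j\ge1}(2j+1)^de^{-(j-1)R}\le\Bigl(\sum_{j\ge1}(2j+1)e^{-8(j-1)}\Bigr)^d\le4^d\le e^{3R}.
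\]
The series and its first three derivatives converge locally uniformly, so $F_\xi\in\mathcal F$. By~\eqref{eq:well}, the open set
\[
U_\xi=\bigl\{\zeta\in(\R^d)^N:\ \Delta F_\xi(\zeta_i)>\tfrac13F_\xi(\zeta_i)\text{ for all }i\bigr\}
\]
contains $\xi$.

\emph{Step 2: the fixed point.}
For $F\in\mathcal F$, the first three derivatives of $\log F$ are bounded by an absolute constant $K_1\ge3$. With $s=R^{-1/3}\le1$ and $\kappa=1/(2K_1)$, it follows that
\[
f_F(x)=-\kappa s^3\log F(x/s)
\]
belongs to $\frac12\Topt$. The value, gradient and Hessian of $f_F$ at $x$ are a continuous function of those of $F$ at $x/s$. This function extends continuously to all inputs if the value of $F$ is replaced by its maximum with $e^{-3R}$. A continuous agent $\Psi$ on $\Topt$ therefore induces a continuous agent on $\mathcal F$, which queries $F$ at $x/s$ whenever $\Psi$ queries $f_F$ at $x$.

Apply Proposition~\ref{prop:fixed} to the induced agent, the sets $U_\xi$ and the functions $F_\xi$. The inequality defining $U_\xi$ is preserved under convex combinations. We obtain $F\in\mathcal F$ such that $\Delta F>F/3$ at $x/s$ for every query $x$ of $\Psi$ on $f_F$.

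\emph{Step 3: conclusion.}
For $u=\log F$, this inequality reads $\Delta u+|\nabla u|^2>1/3$. At each rescaled query, therefore, either $|\nabla u|\ge1/3$ or $\lambda_{\max}(\nabla^2u)\ge1/(5d)$. Within distance $1/(10K_1d)$ of such a point, either $|\nabla u|\ge1/5$ or $\lambda_{\max}(\nabla^2u)\ge1/(10d)$. Thus, within distance $a=s/(10K_1d)$ of every query,
\[
\crit_{f_F}\ge\min\Bigl\{\frac{\kappa s^2}5,\ \frac{\kappa^2s^2}{100d^2}\Bigr\}.
\]
Lemma~\ref{lem:bump} gives $\varepsilon\ge cs^2/d^2$. Since $s^{-3}=8dN^{1/d}$, this rearranges to $N^{1/d}\ge c\,d^{-4}\varepsilon^{-3/2}$. \qed

\subsection{The lower bound in high dimension}

The following construction regularizes the squared distance to a finite set in the manner of Lasry and Lions~\cite{LasryLions} and then applies Gaussian smoothing. The cost of the smoothing is governed by $\log N$ rather than by $d$.

\begin{lemma}\label{lem:super}
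There is an absolute constant $c_1\in(0,1)$ with the following property. Let $x_1,\dots,x_N\in\R^d$, and suppose that $\Lambda=4\log(2N)$ satisfies $\Lambda\le d/8$. Then there is $g\in\frac12\Topt$ such that
\[
\Delta g(x_i)\le-c_1d\,\Lambda^{-1/3},\qquad i=1,\dots,N.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a regularized squared distance.}
For a probability vector $p\in\R^N$, write $m_p=\sum_ip_ix_i$ and $b_p=(\sum_ip_i|x_i|^2)^{1/2}$. Define
\begin{equation}\label{eq:rho}
\rho(x)=\frac12\min_p\Bigl\{|x-m_p|^2+\sum_ip_i|x-x_i|^2\Bigr\}=|x|^2+\min_p\Bigl\{-2x\cdot m_p+\tfrac12|m_p|^2+\tfrac12b_p^2\Bigr\}.
\end{equation}
The function $\Gamma(m)=\frac12|m|^2+\frac12\min\{b_p^2:m_p=m\}$, extended by $+\infty$ outside the convex hull of the $x_i$, is closed and $1$-strongly convex. Its convex conjugate $\Gamma^*$ therefore has a $1$-Lipschitz gradient, and $\rho(x)=|x|^2-\Gamma^*(2x)$. Consequently $\nabla\rho$ is Lipschitz, $\|\nabla^2\rho\|\le2$ almost everywhere, and
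\[
\nabla\rho(x)=2(x-m_p)\qquad\text{for any minimizer $p$ in~\eqref{eq:rho}.}
\]

\emph{Step 2: smoothing.}
Let $Z$ be a standard Gaussian vector in $\R^d$, and put $v(x)=\E\rho(x+Z)-d$. This function is smooth, and $\|\nabla^2v\|\le2$. The derivative of $\nabla^2v$ in a unit direction $u$ is $\E[(Z\cdot u)\nabla^2\rho(x+Z)]$, so $\|D^3v\|\le2$ as well. With $\delta(x)=\min_i|x-x_i|$, we claim that
\begin{equation}\label{eq:v}
\frac{\delta^2}4-4\Lambda\le v\le\delta^2,\qquad|\nabla v|\le8\sqrt\Lambda+4\delta,\qquad\Delta v(x_i)\ge d\quad\text{for all }i.
\end{equation}
The first expression in~\eqref{eq:rho} is invariant under a common translation of $x$ and the $x_i$. It therefore suffices to check these bounds at $x=0$. Write $\delta=\delta(0)$, and let $W$ be the maximum of $|Z\cdot x_i|/|x_i|$ over the nonzero $x_i$, or $0$ if there are none. Since $\E e^{W^2/4}\le\sqrt2N$, Jensen's inequality gives $\E W^2\le\Lambda$.

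Let $p$ be a minimizer in~\eqref{eq:rho} at the point $Z$, and write $m=m_p$ and $b=b_p$. Then $|m|\le b$, $|Z\cdot m|\le Wb$ and $b\ge\delta$. Comparing $p$ with the point mass at a point $x_*\in\{x_1,\dots,x_N\}$ of norm $\delta$ yields
\begin{equation}\label{eq:compare}
\tfrac12b^2-2Wb\le\rho(Z)-|Z|^2\le\delta^2-2Z\cdot x_*.
\end{equation}
The left side is at least $b^2/4-4W^2\ge\delta^2/4-4W^2$. Taking expectations proves the bounds on $v$.

The right side of~\eqref{eq:compare} is at most $\delta^2+2W\delta$. Hence $(b-2W)^2\le(2\delta+2W)^2$, and so $b\le4W+2\delta$. As $\nabla v(0)=-2\E m$, this proves the gradient bound. Finally, if $\delta=0$, Gaussian integration by parts gives
\[
\Delta v(0)=\E[Z\cdot\nabla\rho(Z)]=2d-2\E[Z\cdot m]\ge2d-8\E W^2\ge2d-8\Lambda\ge d.
\]

\emph{Step 3: truncation.}
Fix a smooth nondecreasing function $\psi\le1$ on $\R$ that satisfies $\psi(t)=t$ for $t\le0$ and is constant for $t\ge1$. Put $w=\Lambda\psi(v/\Lambda)$. By~\eqref{eq:v}, $|w|\le4\Lambda$. Since $v(x_i)\le0$, we also have $\Delta w(x_i)=\Delta v(x_i)\ge d$.

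Where $v>\Lambda$, all derivatives of $w$ vanish. Where $v\le\Lambda$, the bounds~\eqref{eq:v} give $\delta^2\le20\Lambda$ and then $|\nabla v|\le26\sqrt\Lambda$. By the chain rule,
\[
\|D^2w\|\le C\Bigl(1+\frac{|\nabla v|^2}\Lambda\Bigr),\qquad\|D^3w\|\le C\Bigl(1+\frac{|\nabla v|}\Lambda+\frac{|\nabla v|^3}{\Lambda^2}\Bigr).
\]
Since $\Lambda\ge1$, both derivatives are bounded on $\R^d$ by an absolute constant $K_2\ge4$.

\emph{Step 4: scaling.}
Let $s=\Lambda^{-1/3}\le1$, carry out Steps~1--3 for the points $x_i/s$, and set
\[
g(x)=-\frac{s^3}{2K_2}\,w(x/s).
\]
Then $|g|$, $\|D^2g\|$ and $\|D^3g\|$ are at most $1/2$, and $\Delta g(x_i)\le-sd/(2K_2)$. Take $c_1=1/(2K_2)$.
\end{proof}

\noindent\emph{Proof of (iv).}
If $\log(2N)>d/32$, there is nothing to prove. Otherwise $\Lambda=4\log(2N)\le d/8$. Put $a=\frac12c_1\Lambda^{-1/3}\le1$. For each design $\xi$, let $g_\xi$ be the function from Lemma~\ref{lem:super}. The open set
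\[
U_\xi=\bigl\{\zeta\in(\R^d)^N:\ \Delta g_\xi(\zeta_i)<-ad\text{ for all }i\bigr\}
\]
contains $\xi$. By Proposition~\ref{prop:fixed} and the linearity of the Laplacian, there is $f\in\frac12\Topt$ with $\Delta f<-ad$ at every query that the agent makes on $f$. At these queries, $\lambda_{\min}(\nabla^2f)<-a$. Since $\nabla^2f$ is $\frac12$-Lipschitz, $\crit_f\ge a^2/4$ within distance $a$ of them. Lemma~\ref{lem:bump} now gives $\varepsilon\ge c\Lambda^{-2/3}$, that is, $\log(2N)\ge c\,\varepsilon^{-3/2}$. \qed

\end{document}
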